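# Ground Reducibility in Logically Constrained Term Rewrite Systems Is Equivalent to Constrained Horn Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained term is ground reducible if all of its ground instances can be rewritten. We show that, for every built-in theory, ground reducibility for finite logically constrained term rewrite systems (LCTRSs) is many-one equivalent to satisfiability of constrained Horn clauses over that theory alone, without term-valued variables. Systems whose guards have no extra variables correspond to clauses with quantifier-free constraints, and arbitrary systems correspond to clauses with universal constraints. We do not assume left-linearity, termination, or freeness of constructors. It follows that, over any theory, ground reducibility is decidable for all finite LCTRSs if and only if it is decidable for the left-linear ones. We also show that the problem is EXPTIME-complete when guards compare rational numbers, and when guards without extra variables compare integers. In these two cases, constants are allowed and arithmetic operations are not.

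## 1 Introduction

A term is *ground reducible* if none of its ground instances is a normal form. This is the general form of the question whether a set of rules covers all cases, and it is a basic test in inductive theorem proving [13]. For term rewrite systems (TRSs), it is decidable without any restriction on the rules [15, 20], and it is EXPTIME-complete [6].

*Logically constrained term rewrite systems* (LCTRSs) [17] extend TRSs with built-in values and guards. They are used for program verification by rewriting induction [10], which again needs to know that all cases are covered. Nishida, Kojima, and Nakamura [18] decide one such property, *quasi-reducibility*, by computing complements of constrained patterns. They treat left-linear systems over decidable theories with no user-defined constructors of theory sorts, and they name more general classes of LCTRSs as future work.

In their setting, a constructor is a symbol that roots no left-hand side, so constructor terms are never reducible. Many data structures are not free in this sense. Sorted lists need guarded rules between constructors, and reduced decision diagrams also need a non-left-linear rule.

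**Example 1.1.** Let $\mathsf{tt},\mathsf{ff}:\mathit{bdd}$, $\mathsf{ite}:\mathit{int}\times\mathit{bdd}\times\mathit{bdd}\to\mathit{bdd}$, and $\mathsf f:\mathit{bdd}\to\mathit{bdd}$. Rules (1)–(6) below specify reduced ordered decision diagrams with positive indices (cf. [23]).

$$
\begin{array}{crcll}
(1)&\mathsf{ite}(x,u,u)&\to&u\\
(2)&\mathsf{ite}(x,u,v)&\to&v&[x\le 0]\\
(3)&\mathsf{ite}(x,\mathsf{ite}(x,u,v),w)&\to&\mathsf{ite}(x,u,w)\\
(4)&\mathsf{ite}(x,w,\mathsf{ite}(x,u,v))&\to&\mathsf{ite}(x,w,v)\\
(5)&\mathsf{ite}(x,\mathsf{ite}(y,u,v),w)&\to&\mathsf{ite}(y,\mathsf{ite}(x,u,w),\mathsf{ite}(x,v,w))&[x<y]\\
(6)&\mathsf{ite}(x,w,\mathsf{ite}(y,u,v))&\to&\mathsf{ite}(y,\mathsf{ite}(x,w,u),\mathsf{ite}(x,w,v))&[x<y]\\
(7)&\mathsf f(\mathsf{ite}(x,\mathsf{tt},\mathsf{ff}))&\to&\mathsf{tt}\\
(8)&\mathsf f(\mathsf{ite}(x,\mathsf{ff},\mathsf{tt}))&\to&\mathsf{ff}\\
(9)&\mathsf f(\mathsf{ite}(x,u,v))&\to&\mathsf f(u)&[x>1]
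\end{array}
$$

Every instance of $\mathsf f(\mathsf{ite}(x,u,v))$ by an integer and two diagrams is reducible. For $x\neq1$, rule (2) or (9) applies. For $x=1$, rules (2)–(6) leave only $u,v\in\{\mathsf{tt},\mathsf{ff}\}$, and rules (1), (7), and (8) cover these cases. The argument combines the guards with the non-left-linear rule (1). The method of [18] does not apply, since $\mathsf{ite}$ roots a left-hand side.

For left-linear rules, whether a term is a redex depends only on a bounded part near its root. Normal forms are then easy to describe by *constrained Horn clauses* over the built-in theory. A non-left-linear rule, however, requires two subterms of a normal form to differ. These subterms contain unboundedly many values, whereas a predicate has a fixed number of arguments. Following a disequality down to a position where the two sides differ ties two branches of a derivation together. As every node may add new disequalities, unboundedly many branches may become tied.

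In this paper, we show that these disequalities can nevertheless be eliminated, for every built-in theory. The proof has two parts. First, we show that disequalities need to be enforced only on a *kernel*, a set containing boundedly many terms with any given top part. Second, we show that Horn clauses can single out one kernel term by a bounded amount of data and then inspect this term repeatedly. The clauses do not need to know the kernel.

Call an LCTRS *closed* if every variable of a guard occurs in the corresponding left-hand side. Our contributions, all for finite LCTRSs, are as follows.

1. Ground reducibility for closed LCTRSs, ground reducibility for closed left-linear LCTRSs, and satisfiability of Horn clauses with quantifier-free constraints are many-one equivalent. The same holds without closedness for clauses with universal constraints (Theorem 5.5).
2. Ground reducibility is decidable over every oligomorphic theory whose first-order sentences are decidable (Corollary 6.1).
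3. It is EXPTIME-complete over $(\mathbb Q,<)$, and for closed LCTRSs over $(\mathbb Z,<)$ (Theorem 6.2).

## 2 Preliminaries

In this section, we fix notation for LCTRSs [10, 17] and Horn clauses, and we state two classical results. For terms, positions, and substitutions, we follow [2].

A *built-in theory* has finitely many *theory sorts*, a non-empty set of *values* for each of them, and finitely many interpreted *calculation symbols*. It includes the Booleans with their connectives, and equality at every theory sort. Values are also constants, and $\mathit{Val}$ is the set of all values. A *constraint* is a Boolean term over values, calculation symbols, and variables. A substitution *respects* a constraint if it maps its variables to values and makes it true.

A signature $\Sigma$ adds finitely many sorts and symbols to the theory. An LCTRS $\mathcal R$ is a finite set of rules $\ell\to r\ [\psi]$, where $\ell$ contains a non-theory symbol and $\psi$ is a constraint. The variables of $\psi$ and the variables of $r$ that do not occur in $\ell$ are called *logical*, and they have theory sorts. A term $\ell\gamma$ is a *redex* if $\gamma$ respects $\psi$ and maps all logical variables to values. A calculation symbol applied to values is also a redex. A term is *reducible* if it contains a redex. We call $\mathcal R$ *closed* if $\mathit{Var}(\psi)\subseteq\mathit{Var}(\ell)$ for each of its rules.

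**Definition 2.1 (ground reducibility).** An instance consists of an LCTRS $\mathcal R$, a set $\mathcal C$ with $\mathit{Val}\subseteq\mathcal C\subseteq\Sigma$, a term $s$, and a constraint $\phi$. The constrained term $s\,[\phi]$ is *ground reducible* if $s\gamma$ is reducible for every $\gamma$ that respects $\phi$ and maps $\mathit{Var}(s)$ to ground $\mathcal C$-terms.

The classical notion is the case $\mathcal C=\Sigma$. Quasi-reducibility in the sense of [18] is ground reducibility of $f(x_1,\dots,x_n)\,[\mathsf{true}]$ for all defined symbols $f$, where $\mathcal C$ is the set of non-defined symbols.

A *constrained Horn clause* has the form
$$Q_0(\vec x_0)\leftarrow\chi,\ Q_1(\vec x_1),\dots,Q_n(\vec x_n),$$
where the $Q_i$ are uninterpreted predicates and all variables range over values. The clause is *quantifier-free* if $\chi$ is a constraint, and *universal* if $\chi$ is $\forall\vec v.\chi'$ for a constraint $\chi'$. A *derivation* is a finite tree of clause instances whose formulas $\chi$ are true. A finite set of clauses is *satisfiable* if a distinguished nullary atom $\mathsf{Goal}$, which stands for falsity, has no derivation.

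**Theorem 2.2 (sunflower lemma [9]).** *Among more than $r!\,b^r$ distinct sets of size $r$, there are $b+1$ whose pairwise intersections are all equal.*

**Theorem 2.3 ([21]; see [1, Section 17.4]).** *Consider finite relational structures of a fixed vocabulary, with at least two elements, equipped with a successor relation and its first and last elements. Every polynomial-time query on these structures is defined by a Datalog program whose bodies may use equality, the input relations, and their negations. The program is obtained effectively from a machine for the query and its time bound.*

## 3 Kernels of Normal Forms

In this section, we express irreducibility by local tests, and then show that the equalities in these tests can be ignored outside a sparse set of terms. We fix an instance $(\mathcal R,\mathcal C,s\,[\phi])$.

### 3.1 Tests and Tops

Let $x_1,\dots,x_m$ be the variables of $s$. We add a symbol $\#$ whose argument sorts are those of $x_1,\dots,x_m$ and whose result sort is new. When discussing the fixed instance, we use *term* for a ground term over $\mathcal C\cup\{\#\}$.

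**Definition 3.1 (test).** A *test* is a pair $(\alpha,E)$. Here $E$ is a finite set of pairs of distinct non-root positions, and $\alpha$ is a conjunction of conditions of the following forms:

- $p$ is a position;
- the symbol at $p$ is $g$;
- the symbols at $p_1,\dots,p_r$ are values that satisfy $\exists\vec z.\psi$, for a constraint $\psi$.

We require $\alpha$ to assert that all positions in $E$ exist. A term $t$ *triggers* the test if $\alpha$ holds for $t$ and $t|_p=t|_{p'}$ for all $(p,p')\in E$. For a set $X$ of terms, $t$ *$X$-triggers* the test if, in addition, $t|_p\in X$ for all $(p,p')\in E$.

Given a set of tests, a term is *normal* if none of its subterms triggers a test, and *$X$-normal* if none of its subterms $X$-triggers a test.

Normal terms are $X$-normal. If $X\subseteq Y$, then $Y$-normal terms are $X$-normal. The following routine lemma is proved in Appendix A.

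**Lemma 3.2.** *One can compute in polynomial time a set of tests such that $\#(x_1\gamma,\dots,x_m\gamma)$ is normal if and only if $s\gamma$ is irreducible. If $\mathcal R$ is closed, then the tests contain no quantifiers.*

We fix these tests. Let $\Pi$ be the least suffix-closed set containing $\epsilon,1,\dots,m$ and all positions mentioned in the tests. Put $V(t)=\Pi\cap\mathit{Pos}(t)$. The *top* of $t$, written $\mathit{top}(t)$, maps each $p\in V(t)$ to the symbol of $t$ at $p$.

The top of $t$ determines the root symbol of $t$ and the truth of $\alpha$ for each test. As $\Pi$ is suffix-closed, the top of $f(t_1,\dots,t_n)$ is determined by $f$ and the tops $q_i$ of the $t_i$. We denote it by $f(q_1,\dots,q_n)$.

A top is *final* if its root symbol is $\#$ and its symbols at the positions $i$ with $x_i\in\mathit{Var}(\phi)$ are values that extend to a solution of $\phi$. By Lemma 3.2,

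$$s\,[\phi]\text{ is ground reducible}\iff\text{no normal term has a final top.}\tag{$*$}$$

Let $P=|\Pi|$, and let $d\geq1$ be the least positive bound on the lengths of the positions in $\Pi$. We put
$$k=2Pd(d+1),\qquad B=Pk+1,\qquad K=P^P\,P!\,B^P .$$
These numbers do not depend on the number of tops, which is usually infinite.

### 3.2 Sunflowers and Kernels

**Definition 3.3 (sunflower).** A set $Y$ of $b\ge2$ terms with the same top is a *$b$-sunflower* if the following hold for all positions $p,p'$ of this top:

- $u|_p=u|_{p'}$ holds either for all $u\in Y$ or for none;
- the terms $u|_p$ for $u\in Y$ are either all equal or pairwise distinct.

If the terms $u|_p$ are pairwise distinct, then $p$ is a *petal*. In particular, $\epsilon$ is a petal.

**Example 3.4.** For $\Pi=\{\epsilon,1,2\}$, the terms $\mathsf g(\mathsf h(5),\mathsf a)$, $\mathsf g(\mathsf h(6),\mathsf a)$, and $\mathsf g(\mathsf h(7),\mathsf a)$ form a sunflower with petals $\epsilon$ and $1$.

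**Lemma 3.5.** *A set of terms without a $(B+1)$-sunflower contains at most $K$ terms with any given top.*

*Proof.* Classify the terms $u$ with a given top by the equalities among their subterms at $V(u)$. There are at most $P^P$ classes. Within each class, apply Theorem 2.2 to the sets $\{(p,u|_p)\mid p\in V(u)\}$. They are distinct since $\epsilon\in V(u)$, and they have a common size of at most $P$. Hence each class has at most $P!\,B^P$ members. ∎

The next lemma repairs violated disequalities from the leaves upwards. A subterm may have to avoid terms on behalf of unboundedly many ancestors. Two observations keep the number of such terms bounded. Terms in the set $S$ below are avoided automatically. Terms outside $S$ have to be added only at nodes with two arguments outside $S$, and there the terms to be avoided can be divided between the arguments.

**Lemma 3.6 (repair).** *Let $S\subseteq W$ be subterm-closed sets of normal terms. Suppose that a normal term $t$ belongs to a sunflower with at least $B$ members in $W\setminus S$ whenever*

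- (H1) *$t\notin W$ and all arguments of $t$ are in $W$, or*
- (H2) *$t\notin S$ and all arguments of $t$ are in $S$.*

*Then every $S$-normal term has the same top as some term in $W$.*

*Proof.* Call a tuple $F=(F_0,\dots,F_d)$ of sets of terms *small* if
$$|F_j|\le 2P(d-j)\quad(1\le j\le d)\qquad\text{and}\qquad\sum_{j=0}^d|F_j\setminus S|\le k .$$
We claim that, for every $S$-normal $t\notin S$ and every small $F$, there is $t'\in W\setminus S$ such that

- (a) $\mathit{top}(t')=\mathit{top}(t)$;
- (b) for distinct $p,p'\in V(t)$, if $t'|_p=t'|_{p'}$, then $t|_p=t|_{p'}\in S$;
- (c) for $p\in V(t)$, if $t'|_p\in F_{|p|}$, then $t'|_p=t|_p\in S$.

The lemma follows by taking all $F_j$ empty, since it is trivial for $t\in S$.

We prove the claim by induction on $t=f(t_1,\dots,t_n)$. As $t'$ will lie outside $S$, we may remove the members of $S$ from $F_0$. Then $|F_j|\le k$ for all $j$. Let $I=\{i\mid t_i\notin S\}$.

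*Repairing the arguments.* Put $t'_i=t_i$ for $i\notin I$. If $I\ne\emptyset$, distribute the members of $F_0$ with root $f$ among the indices in $I$ as evenly as possible. Let $U_i$ be the set of $i$-th arguments of the terms given to $i$. We treat the indices $i\in I$ in increasing order and define
$$H_i=\{t|_p\mid p\in V(t),\ t|_p\in S\}\ \cup\ \{t'_h|_p\mid h\in I,\ h<i,\ hp\in V(t)\},$$
$$F^i_0=F_1\cup H_i\cup U_i,\qquad F^i_j=F_{j+1}\cup H_i\quad(1\le j<d),\qquad F^i_d=\emptyset .$$

The tuple $F^i$ is small. The first condition follows from $|H_i|\le2P$. For the second, suppose first that $|I|=1$. Then $H_i\subseteq S$ and $|U_i|\le|F_0\setminus S|$, so the sum does not increase. If $|I|\ge2$, then $|U_i|\le k/2$, since $k$ is even, and the sum is at most
$$\frac k2+\sum_{j=0}^{d-1}2P(d-j)=k .$$
The induction hypothesis for $t_i$ and $F^i$ thus gives $t_i'\in W\setminus S$.

*Assembling the arguments.* Let $t^*=f(t'_1,\dots,t'_n)$. It satisfies (a). It also satisfies (c) at every non-root position $ip$. For $i\notin I$, this holds because $S$ is subterm-closed. For $i\in I$, it holds because $F_{|p|+1}\subseteq F^i_{|p|}$.

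To show (b), note that a term differs from its proper subterms. So let $u=t^*|_{ip}=t^*|_{hp'}$ for distinct $ip,hp'\in V(t)$. If $i,h\notin I$, the conclusion is immediate. If $i=h\in I$, it is (b) for $t_i$. Otherwise, by symmetry, we may assume that $i\in I$ and that either $h\notin I$ or $h<i$. In both cases $u\in H_i$, so (c) for $t_i$ gives $u=t|_{ip}\in S$. If $h\notin I$, then $u=t|_{hp'}$ by definition. If $h\in I$, then $u\in H_h$ by what we have just shown, and (c) for $t_h$ gives $u=t|_{hp'}$. This proves (b).

The term $t^*$ is normal. Indeed, its arguments are in $W$, and if $t^*$ triggered a test, then $t$ would $S$-trigger it by (a) and (b).

*Choosing $t'$.* Suppose that $I\ne\emptyset$ and $t^*\in W$. Then $t^*\notin S$, as it has an argument outside $S$. Moreover $t^*\notin F_0$. Otherwise $t'_i\in U_i$ for some $i\in I$, and (c) for $t_i$ would give $t_i\in S$. Hence $t'=t^*$ is as required.

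In the remaining cases, $t^*$ satisfies (H1) or (H2). It therefore belongs to a sunflower with at least $B=Pk+1$ members in $W\setminus S$. At most $Pk$ members $u$ have $u|_p\in F_{|p|}$ for some petal $p$. Let $t'$ be a member in $W\setminus S$ that is not among these. Then (c) holds vacuously at the petals, including $\epsilon$. Conditions (a) and (b), and (c) at the other positions, are inherited from $t^*$. ∎

For a subterm-closed set $X$ without a $(B+1)$-sunflower, let $X^\circ$ be the set of all $t\in X$ none of whose subterms belongs to a $B$-sunflower contained in $X$. This set is subterm-closed.

**Lemma 3.7.** *For such a set $X$, a term $t$ belongs to a sunflower with at least $B$ members in $X\setminus X^\circ$ in each of the following cases:*

1. *$X\cup\{t\}$ contains a $(B+1)$-sunflower;*
2. *$t\in X\setminus X^\circ$ and all arguments of $t$ are in $X^\circ$.*

*Proof.* In the first case, the sunflower contains $t$, and its other members form a $B$-sunflower in $X$. In the second case, some subterm of $t$ belongs to a $B$-sunflower in $X$, and this subterm can only be $t$ itself. No member of a $B$-sunflower in $X$ lies in $X^\circ$. ∎

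**Theorem 3.8 (existence of a kernel).** *There is a subterm-closed set $W$ of normal terms such that*

1. *$W$ contains at most $K$ terms with any given top, and*
2. *every $W$-normal term has the same top as some term in $W$.*

*Proof.* By Zorn's lemma, there is a maximal subterm-closed set $W$ of normal terms without a $(B+1)$-sunflower. Lemma 3.5 gives the first statement.

We apply Lemma 3.6 with $S=W^\circ$. If a normal term $t$ satisfies (H1), then $W\cup\{t\}$ contains a $(B+1)$-sunflower by maximality, and Lemma 3.7(1) applies. If $t$ satisfies (H2) but not (H1), then $t\in W$, and Lemma 3.7(2) applies. Since $W$-normal terms are $S$-normal, the second statement follows. ∎

We fix such a set $W$ and call it the *kernel*. It is used only in correctness proofs and is never computed.

## 4 Codes of Narrow Terms

In this section, we describe terms by sets of bounded pieces of data that Horn clauses can manipulate.

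**Convention (records).** A *record type* is a finite disjoint union of finite products of the value sets of theory sorts. Finite sets are record types. So are products and bounded-length lists of record types. Hence the symbols form a record type, and so do the partial maps from $\Pi$ to symbols that are defined at $\epsilon$. Variables for tops range over these maps.

A predicate over records abbreviates one predicate for each summand, and a clause over records abbreviates one clause for each choice of summands. Once the summands are fixed, equality of records is a constraint. Sets of bounded size are represented by lists. A set expression in a clause stands for a list variable constrained to have the indicated elements.

A term is *narrow* if it has at most $K$ distinct subterms with any given top. All members of the kernel are narrow.

**Definition 4.1 (code).** A *name* is a pair of a top and a number in $\{1,\dots,K\}$. A *letter* is a non-empty list of at most $a+1$ names, where $a$ is the maximal arity.

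The *subterm list* of $t=f(t_1,\dots,t_n)$ is obtained by concatenating those of $t_1,\dots,t_n$, keeping only the first occurrence of each term, and appending $t$. If $t$ is narrow, then the $j$-th entry with top $q$ receives the name $(q,j)$. The letter of an entry consists of its name followed by the names of its arguments. The *code* of $t$ is
$$\triangleright\,\lambda_1\cdots\lambda_r\,\triangleleft,$$
where $\lambda_1,\dots,\lambda_r$ are the letters of the entries, in order.

**Example 4.2.** Let $\Pi=\{\epsilon\}$, so that tops are root symbols, and write $q_j$ for the name $(q,j)$. The code of $\mathsf g(\mathsf h(5),\mathsf h(6))$ is
$$\triangleright\ [5_1]\ [\mathsf h_1,5_1]\ [6_1]\ [\mathsf h_2,6_1]\ [\mathsf g_1,\mathsf h_1,\mathsf h_2]\ \triangleleft .$$

The code determines the term, and its letters are pairwise distinct. A *word* is any sequence of letters enclosed in $\triangleright$ and $\triangleleft$. A *link* is a pair $(\lambda,\mu)$, where $\lambda$ is a letter or $\triangleright$, and $\mu$ is a letter or $\triangleleft$. The links of a word are its pairs of consecutive items, and $L(t)$ is the set of links of the code of $t$. Links $(\lambda,\mu)$ and $(\lambda,\mu')$ with $\mu\ne\mu'$ are said to *clash*. Links form a record type.

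**Lemma 4.3.** *Let $t$ be narrow.*

1. *No two links in $L(t)$ clash.*
2. *Every word other than the code of $t$ has a link that clashes with a link in $L(t)$, and hence is not in $L(t)$.*

*Proof.* The first statement holds because the letters of the code are distinct. For the second, both words begin with $\triangleright$, and neither is a proper prefix of the other. The two links that end at their first difference clash. ∎

The code of a term can be computed in polynomial time from the codes of its arguments, whose links supply a successor relation. Theorem 2.3 therefore yields the following lemma, which is proved in Appendix B.

**Lemma 4.4 (computing codes).** *For each $n\le a$, one can compute a finite set $\Delta_n$ of quantifier-free clauses with a top $q$ as a parameter, predicates $\mathsf{In}_1,\dots,\mathsf{In}_n$ occurring only in bodies, and a predicate $\mathsf{Out}$, such that the following holds. If $t=f(t_1,\dots,t_n)$ is narrow and has top $q$, then $\mathsf{Out}(e)$ is derivable from the facts $\{\mathsf{In}_i(e')\mid 1\le i\le n,\ e'\in L(t_i)\}$ if and only if $e\in L(t)$.*

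## 5 Equivalence with Horn Satisfiability

In this section, we construct clauses that derive exactly the tops of normal terms. We then give a reduction in the opposite direction.

### 5.1 Horn Clauses for Normal Forms

Let $c$ be the number of tests, and put $N=2c+K+1$. An *obligation* is a pair $(p,e)$ of a position $p\in\Pi$ and a link $e$. It asks that $e$ be a link of the code of the subterm at $p$. Sets of obligations in the clauses have at most $d^2N$ elements, and clause instances that would exceed this bound are omitted.

**Definition 5.1 (step).** A *step* is a record $\sigma=(f,q,O,q_1,O_1,\dots,q_n,O_n)$. Here $f$ is an $n$-ary symbol, possibly a value, the $q_i$ are tops of the argument sorts of $f$, and $q=f(q_1,\dots,q_n)$. The components $O,O_1,\dots,O_n$ are sets of obligations such that

- (S1) if $(ip,e)\in O$, then $i\le n$ and $(p,e)\in O_i$;
- (S2) for every test $(\alpha,E)$ such that $\alpha$ holds for $q$, there are $(ip,hp')\in E$ and clashing links $e,e'$ with $(p,e)\in O_i$ and $(p',e')\in O_h$.

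Condition (S2) replaces a disequality by two obligations that can be checked independently. Condition (S1) moves each obligation down to the subterm concerned. There it is checked by Lemma 4.4, which needs many links of each argument. Separate derivations of these links could refer to different terms with the same top. To prevent this, we first impose $K$ further obligations on each argument.

Below, $Z$ ranges over lists of at most $nK$ links. The $r$-th entry of $Z$ is *addressed* to the argument $\lceil r/K\rceil$. We write
$$O_i^Z=O_i\cup\{(\epsilon,e)\mid e\text{ is an entry of }Z\text{ addressed to }i\}.$$

**Definition 5.2 (the clause set $\mathcal H$).** For steps $\sigma$ as above and links $e$ and $(\lambda,\mu)$, the set $\mathcal H$ contains the following clauses:

$$
\begin{array}{lrcll}
\text{(C1)}&\mathsf{Ex}(q,O)&\leftarrow&\mathsf{Pin}(\sigma,[\,])\\
\text{(C2)}&\mathsf{Pin}(\sigma,Z)&\leftarrow&\mathsf{Walk}(\sigma,Z,\triangleright)&\text{if }|Z|<nK\\
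\text{(C3)}&\mathsf{Walk}(\sigma,Z,\lambda)&\leftarrow&\mathsf{Pin}(\sigma,Z\cdot(\lambda,\mu)),\ \mathsf{Walk}(\sigma,Z,\mu)&\text{if }|Z|<nK\\
\text{(C4)}&\mathsf{Walk}(\sigma,Z,\triangleleft)&\leftarrow&\mathsf{true}\\
\text{(C5)}&\mathsf{Pin}(\sigma,Z)&\leftarrow&\bigwedge_{i=1}^n\mathsf{Ex}(q_i,O_i^Z),\ \bigwedge_{(\epsilon,e)\in O}\mathsf{Out}(\sigma,Z,e)&\text{if }|Z|=nK\\
\text{(C6)}&\mathsf{In}_i(\sigma,Z,e)&\leftarrow&\mathsf{Ex}(q_i,O_i^Z\cup\{(\epsilon,e)\})&\text{if }1\le i\le n\\
\text{(C7)}&\mathsf{Goal}&\leftarrow&\mathsf{Ex}(q,\emptyset)&\text{if }q\text{ is final}
\end{array}
$$

It also contains the clauses $\Delta_n$, with $(\sigma,Z)$ added to the arguments of every predicate and with the parameter $q$ taken from $\sigma$.

The set $\mathcal H$ is finite and computable. The existential variables in "$q$ is final" become free variables of (C7). The only other quantifiers come from the conditions $\alpha$, which occur negatively in (S2). Thus $\mathcal H$ is universal, and it is quantifier-free if $\mathcal R$ is closed.

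### 5.2 Correctness of the Clauses

We say that a term $t$ *meets* $O$ if $e\in L(t|_p)$ for all $(p,e)\in O$ such that $p\in\mathit{Pos}(t)$ and $t|_p\in W$. Obligations on subterms outside the kernel are thus ignored.

**Proposition 5.3 (soundness).** *If $\mathsf{Ex}(q,O)$ is derivable, then some $W$-normal term with top $q$ meets $O$.*

*Proof.* We use induction on the height of the derivation. Its root is an instance of (C1) for a step $\sigma=(f,q,O,q_1,O_1,\dots,q_n,O_n)$. Let $T_i$ be the set of $W$-normal terms with top $q_i$ that meet $O_i$. Every derivation of an atom $\mathsf{Pin}(\sigma,Z)$ contains an instance of (C5) for $\sigma$, because a use of (C2) must be followed by a use of (C3), which lengthens $Z$. By the induction hypothesis, all $T_i$ are non-empty.

Consider any term $t=f(t_1,\dots,t_n)$ with $t_i\in T_i$. It has top $q$, and by (S1) it meets the non-root obligations in $O$. It is also $W$-normal. Indeed, suppose that $t$ itself $W$-triggers a test. For the pair $(ip,hp')$ given by (S2), the term $u=t|_{ip}=t|_{hp'}$ is in $W$. Then $L(u)$ contains two clashing links, contrary to Lemma 4.3(1).

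If some such $t$ lies outside $W$, then it meets the root obligations vacuously, and we are done. So assume that all these terms lie in $W$. As $W$ is subterm-closed, we have $T_i\subseteq W$, and hence $|T_i|\le K$, for all $i$.

Let $T_i^Z$ be the set of members of $T_i$ that meet $O_i^Z$. We choose a branch of the derivation, starting from $\mathsf{Pin}(\sigma,[\,])$. Suppose that we have reached $\mathsf{Pin}(\sigma,Z)$ with $|Z|<nK$, and that the next entry is addressed to $i$. The chain of $\mathsf{Walk}$ atoms below this atom spells a word, and the derivation contains $\mathsf{Pin}(\sigma,Z\cdot e)$ for every link $e$ of this word.

- If $|T_i^Z|\ge2$, then some $u\in T_i^Z$ has a code different from the word. By Lemma 4.3(2), the word has a link $e\notin L(u)$. We continue with this link, so that $T_i^{Z\cdot e}\subsetneq T_i^Z$.
- Otherwise, we continue with any link of the word.

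Each argument receives $K$ entries. We therefore reach an instance of (C5) in which $|T_i^Z|\le1$ for all $i$. By the induction hypothesis for its premises $\mathsf{Ex}(q_i,O_i^Z)$, each $T_i^Z$ is a singleton $\{t_i\}$.

Each premise $\mathsf{Out}(\sigma,Z,e)$ of this instance is derived by $\Delta_n$ from atoms $\mathsf{In}_i(\sigma,Z,e')$, which are in turn derived by (C6). For each such atom, the induction hypothesis gives a $W$-normal term with top $q_i$ that meets $O_i^Z\cup\{(\epsilon,e')\}$. This term lies in $T_i^Z$, so it is $t_i$. As $t_i\in W$, we obtain $e'\in L(t_i)$.

The term $t=f(t_1,\dots,t_n)$ is in $W$ by assumption, and so it is narrow. Derivability is monotone in the given facts. Hence Lemma 4.4 gives $e\in L(t)$ for all $(\epsilon,e)\in O$, and $t$ meets $O$. ∎

**Proposition 5.4 (completeness).** *For every $t\in W$, the atom $\mathsf{Ex}(\mathit{top}(t),\emptyset)$ is derivable.*

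*Proof.* Call a set $O$ *true of $t$* if

- $p\in V(t)$ and $e\in L(t|_p)$ for every $(p,e)\in O$, and
- for $0\le j\le d$, the set $O$ has at most $(d-j)N$ obligations with $|p|=j$.

Such a set has at most $d^2N$ elements. By induction on $t=f(t_1,\dots,t_n)\in W$, we show that $\mathsf{Ex}(\mathit{top}(t),O)$ is derivable for every $O$ that is true of $t$.

Put $q=\mathit{top}(t)$ and $q_i=\mathit{top}(t_i)$, and start with $O_i=\{(p,e)\mid(ip,e)\in O\}$. Consider a test $(\alpha,E)$ such that $\alpha$ holds for $q$. As $t$ is normal, $t|_{ip}\ne t|_{hp'}$ for some $(ip,hp')\in E$. By Lemma 4.3(2), there are clashing links $e\in L(t|_{ip})$ and $e'\in L(t|_{hp'})$. Add $(p,e)$ to $O_i$ and $(p',e')$ to $O_h$. Doing this for all tests adds at most $2c$ obligations, at positions of length less than $d$, and yields a step $\sigma$.

Call $Z$ *correct* if all its entries addressed to $i$ lie in $L(t_i)$, for each $i$. We derive $\mathsf{Pin}(\sigma,Z)$ for all correct $Z$, by downward induction on $|Z|$.

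Let $|Z|=nK$. Since $N=2c+K+1$, the set $O_i^Z$ and the sets $O_i^Z\cup\{(\epsilon,e)\}$ for $e\in L(t_i)$ are true of $t_i$. The induction hypothesis for $t_i$ and (C6) give $\mathsf{Ex}(q_i,O_i^Z)$ and $\mathsf{In}_i(\sigma,Z,e)$ for all $e\in L(t_i)$. Lemma 4.4 gives $\mathsf{Out}(\sigma,Z,e)$ for all $e\in L(t)$. Thus (C5) applies.

Let $|Z|<nK$, with the next entry addressed to $i$. Then $Z\cdot e$ is correct for each $e\in L(t_i)$. Applying (C2)–(C4) along the code of $t_i$ derives $\mathsf{Pin}(\sigma,Z)$.

The empty list is correct, so (C1) derives $\mathsf{Ex}(q,O)$. ∎

### 5.3 The Equivalence Theorem

**Theorem 5.5.** *For every built-in theory, the following problems are equivalent under computable many-one reductions:*

1. *ground reducibility for closed LCTRSs;*
2. *ground reducibility with $\mathcal C=\Sigma$ for closed, terminating, left-linear LCTRSs in which only theory symbols have theory sorts as result sorts;*
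3. *satisfiability of finite sets of quantifier-free Horn clauses.*

*The same holds if "closed" is deleted and "quantifier-free" is replaced by "universal".*

*Proof.* Problem 2 is a special case of Problem 1.

*From 1 to 3.* If $\mathsf{Ex}(q,\emptyset)$ is derivable, then $q$ is the top of a $W$-normal term by Proposition 5.3. By Theorem 3.8, it is the top of a normal term. Conversely, the top of a normal term is the top of a member of $W$ by Theorem 3.8, so Proposition 5.4 applies. Hence $\mathsf{Ex}(q,\emptyset)$ is derivable exactly for the tops of normal terms. By $(*)$, $s\,[\phi]$ is ground reducible if and only if $\mathcal H$ is satisfiable.

*From 3 to 2.* By moving equalities into constraints, we may assume that each clause $\kappa$ has the form
$$Q(\vec x)\leftarrow\forall\vec v.\chi,\ Q_1(\vec y_1),\dots,Q_n(\vec y_n),$$
where all displayed variables are distinct. Let $\vec z$ be its other free variables.

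For each predicate $Q$, introduce sorts $\iota_Q$ and $\pi_Q$, a constant $\mathsf{err}_Q:\iota_Q$, and a symbol $Q:\mathit{sorts}(\vec x)\times\pi_Q\to\iota_Q$. For each clause, introduce a symbol $\kappa:\mathit{sorts}(\vec z)\times\iota_{Q_1}\times\dots\times\iota_{Q_n}\to\pi_Q$ and the rules
$$
\begin{aligned}
Q(\vec x,\kappa(\vec z,Q_1(\vec y_1,w_1),\dots,Q_n(\vec y_n,w_n)))&\to\mathsf{err}_Q\quad[\neg\chi],\\
Q(\vec x,\kappa(\vec z,u_1,\dots,u_{i-1},\mathsf{err}_{Q_i},u_{i+1},\dots,u_n))&\to\mathsf{err}_Q\quad(1\le i\le n).
\end{aligned}
$$
These rules are left-linear, and they are closed if all $\vec v$ are empty. They terminate because every rewrite step decreases the number of non-value function symbols.

Ground normal forms of theory sorts are values. By induction, the ground normal forms $Q(\vec b,w)$ are exactly the encodings of derivations of $Q(\vec b)$. Thus $\mathsf{Goal}(w)\,[\mathsf{true}]$, for a variable $w$, is ground reducible if and only if the clauses are satisfiable. ∎

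## 6 Decidable Built-in Theories

In this section, we derive decision procedures. An *automorphism* of a built-in theory is a sort-preserving permutation of its values that commutes with the calculation symbols. Call the theory *oligomorphic* if, for every finite set of values and every $r$, the automorphisms fixing this set pointwise have finitely many orbits on $r$-tuples. Examples are finite domains, an infinite set with equality, $(\mathbb Q,<)$, and the countable atomless Boolean algebra.

**Corollary 6.1.** *Suppose that the built-in theory is oligomorphic and that its first-order sentences, with values as constants, are decidable. Then ground reducibility is decidable for all LCTRSs over this theory.*

*Proof.* For each $h$, one can compute formulas defining the atoms of $\mathcal H$ that have derivations of height at most $h$. These sets increase with $h$, and they are invariant under the automorphisms that fix the values occurring in $\mathcal H$. As there are finitely many orbits, two consecutive sets eventually coincide. This can be recognized, and the formulas then define all derivable atoms. ∎

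The procedure also yields formulas defining the final tops of normal terms. Like the complements in [18], these formulas report which cases are not covered.

For orders, Lemma 3.6 gives an optimal algorithm directly. By $(\mathbb Q,<)$ and $(\mathbb Z,<)$, we mean the theories whose only calculation symbols are comparisons and Boolean connectives. Numbers in the input are written in binary.

**Theorem 6.2.** *Ground reducibility is EXPTIME-complete for LCTRSs over $(\mathbb Q,<)$ and for closed LCTRSs over $(\mathbb Z,<)$.*

*Proof.* The problem is EXPTIME-hard already for TRSs [6]. We prove the upper bound. Note that $P$ and $B$ are polynomial, and $K$ is exponential, in the size of the input.

*A common setting.* Over $\mathbb Q$, let $D=\mathbb Q$, and let $A$ be the set of numbers in the input. Over $\mathbb Z$, let $[l,l']$ be the least interval containing $0$ and all numbers in the input. Put $A=[l,l']\cap\mathbb Z$ and $D=A\cup(\mathbb Q\setminus[l,l'])$. Then $\mathbb Z\subseteq D$, and every finite subset of $D$ containing $A$ has an order embedding into $\mathbb Z$ that fixes $A$. Since the tests and $\phi$ are quantifier-free, the answer over $\mathbb Z$ equals the answer over $D$.

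We work over $D$ in both cases. Let $G$ be the group of order automorphisms of $D$ that fix $A$ pointwise. It acts on terms and tops, and it preserves the tests. The values in $D\setminus A$ are called *movable*. They form a union of open intervals of $\mathbb Q$, and the orbit of a tuple is determined by its order type over $A$. Tuples of polynomial length thus have exponentially many orbits. Representatives can be enumerated, and existential guards can be evaluated, in exponential time.

*A substitute for the kernel.* Call a term *exposed* if, for each of its subterms $u$, all movable values of $u$ occur in $\mathit{top}(u)$. An element of $G$ that fixes the top of an exposed term fixes the term. Hence an orbit of exposed terms has at most one member with any given top.

Start with $X=\emptyset$. As long as there is an exposed normal term $t\notin X$ with arguments in $X$ such that $X\cup\{t\}$ has no $(B+1)$-sunflower, add the orbit of $t$ to $X$. The set $X$ remains subterm-closed and $G$-invariant. No $(B+1)$-sunflower is created: such a sunflower would contain exactly one new term $gt$, and $g^{-1}$ would map it into $X\cup\{t\}$. By Lemma 3.5, the number of rounds is at most $K$ times the number of orbits of tops.

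We claim that, for the resulting $X$, every $X$-normal term has the top of a normal term. Apply Lemma 3.6 with $S=X^\circ$ and with the set of all normal terms in the role of $W$. No normal term satisfies (H1). Let $t$ be a normal term satisfying (H2).

If $t$ is exposed, then Lemma 3.7 applies, since either $t\in X$ or $t$ cannot be added to $X$. Suppose that $t$ is not exposed. As its arguments are exposed, the set $Y$ of movable values that occur in $t$ but not in $\mathit{top}(t)$ is non-empty. By moving each member of $Y$ within a small interval, we obtain $g_1=\mathrm{id},g_2,\dots,g_B\in G$ that fix $\mathit{top}(t)$ and have pairwise disjoint images $g_j(Y)$. The terms $g_j(t|_p)$ are all equal if $t|_p$ contains no value from $Y$, and pairwise distinct otherwise. So the terms $g_jt$ form a $B$-sunflower. They are normal and not exposed, and hence lie outside $S$. This proves the claim.

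*Computing $X$.* Give $u\in X$ the *identifier* $(q,j)$ if it is the $j$-th term with top $q$ to be added. Since whole orbits are added, $gu$ then has the identifier $(gq,j)$. For one representative $u$ of each added orbit, store the identifiers of its arguments and of its subterms at $V(u)$. All movable values in these data occur in $\mathit{top}(u)$, so the data for $gu$ are obtained by renaming values.

A candidate $t$ is given by its root symbol and the identifiers of its arguments. It consists of polynomially many values and numbers bounded by $K$, so there are exponentially many orbits of candidates. Normality and membership in $X$ are checked by evaluating the conditions $\alpha$ and comparing identifiers. Exposedness is checked by inspecting the tops of the arguments. The sunflower condition is checked by trying at most $K^B$ sets of stored terms with the same top. Thus $X$ is computed in exponential time.

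*Deciding the instance.* The *profile* of a term $t$ consists of its top and, for each $p\in V(t)$, the identifier of $t|_p$, or $\bot$ if $t|_p\notin X$. From $f$ and the profiles of $t_1,\dots,t_n$, we can compute the profile of $f(t_1,\dots,t_n)$ and decide whether this term $X$-triggers a test. These operations commute with $G$, and the tuples of profiles involved have exponentially many orbits. A bottom-up iteration therefore computes the orbits of profiles of $X$-normal terms in exponential time. By the claim and $(*)$, the instance is ground reducible if and only if none of these profiles has a final top. ∎

Closedness cannot be dropped over $\mathbb Z$. Horn clauses with the successor relation simulate counter machines, and $y=x+1$ is expressed by the universal formula $\forall z.\,(x<y\land\neg(x<z\land z<y))$. By Theorem 5.5, ground reducibility over $(\mathbb Z,<)$ is thus undecidable if guards may have extra variables. Likewise, it is undecidable for closed left-linear LCTRSs over linear integer arithmetic.

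## 7 Related Work

Decidability of ground reducibility for TRSs is due to Plaisted [20] and to Kapur, Narendran, and Zhang [15]. Comon and Jacquemard [6] proved EXPTIME-completeness by means of finite tree automata with disequality constraints. This is the closest earlier work. Their emptiness test depends on the number of states, whereas an LCTRS has infinitely many tops.

The idea of keeping a bounded supply of mutually replaceable terms for each state comes from that line of work [3, 6]. Families resembling our sunflowers occur in the pumping arguments of [6, 7]. What Theorem 3.8 adds is a subterm-closed supply, with a bound independent of the number of states, outside which all disequalities may be ignored.

For LCTRSs, Kop [16] gave a sufficient condition for quasi-reducibility of left-linear systems, and Nishida, Kojima, and Nakamura [18] gave the decision procedure described in Section 1. Their procedure works for every decidable theory, including linear integer arithmetic. As shown at the end of Section 6, this is impossible once rules between constructors are allowed.

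Nishida, Sakai, and Nakano [19] reduce related properties to intersection emptiness of constrained tree automata. That problem is undecidable in general, and they use a sufficient condition. Bouhoula and Jacquemard [4, 5] treat non-free constructors by constrained tree grammars. The tests in [4] are shown to be decidable when constraints are limited to syntactic equality and disequality.

Emptiness is decidable for several kinds of tree automata over ordered data [8, 22]. These automata compare data values, but not whole subtrees. The correspondence between left-linear rules, automata, and Horn clauses is straightforward, and the new part of Theorem 5.5 is the reduction for non-left-linear rules.

Bottom-up evaluation of constrained clauses, as used in Corollary 6.1, is standard [14]. Grohe and Schwandtner [12] showed that Datalog non-emptiness over linear orders is EXPTIME-complete. The selection of a single term by boundedly many links in Proposition 5.3 resembles the teaching sets of learning theory [11].

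## 8 Conclusion

We have shown that ground reducibility for finite LCTRSs is equivalent to Horn satisfiability over the built-in theory, with quantifier-free constraints for closed systems and universal constraints in general. Non-left-linear rules therefore never affect whether the problem is decidable over a given theory. Over $(\mathbb Q,<)$, and for closed systems over $(\mathbb Z,<)$, the problem has the same complexity as for ordinary TRSs.

The general reduction produces predicates of exponential arity and is not intended for direct implementation. We leave open whether polynomial arity suffices for every theory.

## Appendix A. Proof of Lemma 3.2

Being a redex of a rule $\ell\to r\ [\psi]$ is a test. It prescribes the symbols at the non-variable positions of $\ell$, and it equates the positions of each repeated variable. It also requires values that satisfy $\exists\vec z.\psi$ at the first occurrences of the logical variables of $\ell$, where $\vec z$ lists $\mathit{Var}(\psi)\setminus\mathit{Var}(\ell)$. Being a calculation redex is a test without quantifiers. We include all these tests. They ensure that each $x_i\gamma$ is normal exactly if it is irreducible.

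It remains to detect redexes of $s\gamma$ at the non-variable positions $o$ of $s$. For each such $o$ and each test above, prefix all positions in the test by $o$. This gives a condition on $s\gamma$, which we translate into a test on $u=\#(x_1\gamma,\dots,x_m\gamma)$.

First, suppose that one side of an equation is a non-variable position of $s$, with symbol $g$. Replace the equation by the requirement that $g$ occurs on the other side, together with the equations between corresponding arguments. For an original equation between $p$ and $p'$, each replacement concerns a different pair $(pw,p'w)$ such that $pw$ or $p'w$ is a position of $s$. Hence at most $2|s|$ replacements are needed.

Next, translate each position in the condition as follows.

- A non-variable position of $s$ has a known symbol. Evaluate the conditions on this symbol, and insert it into the guard if a value is required there.
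- A position $o'p$ with $s|_{o'}=x_i$ is replaced by $ip$.
- Any other position exists in no instance of $s$, so the condition is false.

Discard the test if one of its conditions is false. Otherwise, delete the equations between identical positions and require $\#$ at the root.

The term $u$ triggers one of the resulting tests exactly if $s\gamma$ has a redex at a non-variable position of $s$. The construction takes polynomial time and introduces no new quantifiers. ∎

## Appendix B. Proof of Lemma 4.4

For $n=0$, the code is $\triangleright\,[(q,1)]\,\triangleleft$, and two clauses output its links. Let $n\ge1$.

*An ordered structure.* We associate with $t=f(t_1,\dots,t_n)$ a finite structure $\mathfrak A$. Its elements are the pairs $(i,\lambda)$, where $\lambda$ is a letter or an end marker of the code of $t_i$, and one further element $\star$. They are ordered as in the concatenation of the codes, with $\star$ last. An element $(i,\lambda)$ carries the names in $\lambda$, with none for an end marker. The element $\star$ carries the single name $(q,1)$.

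Besides the successor relation and its end points, $\mathfrak A$ has the following finitely many *basic relations*:

- $x$ belongs to the $i$-th code;
- the $r$-th name of $x$ exists and has the number $j$;
- the $r$-th name of $x$ and the $r'$-th name of $y$ exist and have the same top.

*A polynomial-time computation.* Within one code, each argument name refers to the unique letter that has it as its first name. The basic relations thus determine the subterm graph of each $t_i$. Two nodes of these graphs denote the same term exactly if they have the same top and their corresponding arguments denote the same terms. This relation is computed bottom-up in polynomial time.

We can therefore compute the subterm list of $t$, the names of its entries, and the code of $t$ in polynomial time. Here every top is represented by an element of $\mathfrak A$ whose first name has that top.

A link in $L(t)$ is then described by a tuple of at most $2(a+1)$ elements of $\mathfrak A$, together with one of finitely many *shapes*. The shape specifies the end markers, the lengths of the letters, and the numbers in the names. For each shape, the computed tuples form a polynomial-time query, where we cut off the computation at its time bound on structures that do not arise from a narrow term. Theorem 2.3 gives a Datalog program for each of these queries.

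*Translation into clauses.* We let the variables of these programs range over records $(i,\lambda)$ and $\star$, and restrict each variable by a predicate for the universe of $\mathfrak A$. This predicate holds for $\star$, and it holds for $(i,\lambda)$ and $(i,\mu)$ whenever $\mathsf{In}_i((\lambda,\mu))$ holds.

The successor relation is defined positively as well. It relates $(i,\lambda)$ to $(i,\mu)$ whenever $\mathsf{In}_i((\lambda,\mu))$ holds. It also relates $(i,\triangleleft)$ to $(i+1,\triangleright)$ for $i<n$, and $(n,\triangleleft)$ to $\star$. Its negation is defined by two clauses, expressing
$$\neg\mathit{succ}(x,y)\iff x=\star\ \lor\ \exists z.\,(\mathit{succ}(x,z)\land z\ne y).$$

Equality, the tests for the first and last elements, the basic relations, and their negations are all constraints on records, given the parameter $q$. Finally, for each shape, a clause assembles the link described by an answer tuple and derives $\mathsf{Out}$ for it.

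From the facts $\mathsf{In}_i(e')$ with $e'\in L(t_i)$, these clauses evaluate the Datalog programs on $\mathfrak A$. Hence they derive $\mathsf{Out}(e)$ exactly for $e\in L(t)$. ∎
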